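# A lower bound of order N for the eigenvector correlator of the random Green's matrix with on-site disorder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-Hermitian Euclidean random matrix theory predicts that the correlator of left and right eigenvectors grows linearly with the matrix size $N$. We prove this growth for the random Green's matrix of a spherical cloud of any fixed optical thickness, in the presence of independent complex on-site disorder with density comparable to $(1+|d|^2)^{-2}$. The fixed width of the disorder may be arbitrarily small or large. No complex symmetric matrix with such disorder has a larger order of growth. The inverse participation ratio, averaged with Petermann factors as weights, is then of order $1/N$. The proof reduces the problem to a deterministic uncertainty principle, which we establish for the Green's matrix.

## I. Introduction

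The eigenvectors of a non-Hermitian matrix need not be orthogonal. Their nonorthogonality is measured by the Petermann factors $K_n$, which govern the linewidth of a laser and the sensitivity of eigenvalues to perturbations. For Ginibre matrices, $K_n$ is of order $N$ in the bulk [1], and its distribution is known [2,3]. The same is true for Gaussian complex symmetric matrices [4]. Nearly optimal lower and upper bounds are available for deformed matrices with independent entries [5,6]. All these ensembles contain of order $N^2$ independent random variables.

Euclidean random matrices contain only of order $N$. Goetschy and Skipetrov [7] derived closed equations for their resolvent and eigenvector correlator, and applied them to the Green's matrix of the Helmholtz equation (see also the review [8]). They also found numerically that, at low density, most eigenvectors of this matrix extend over the whole cloud. Their derivation replaces the matrix that encodes the positions by a Gaussian one. It also uses the rule of Ref. [9], which assumes that the correlator is proportional to $N$. To our knowledge, this growth has not been proved for the Green's matrix, with or without diagonal disorder.

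In this paper we prove it, up to a constant factor, for a cloud of fixed optical thickness whose scatterers have independent complex detunings of Lorentzian type. We first show that the lower bound holds for a general complex symmetric matrix $A$ with bounded mean square column norm, provided that a vector $u$ and its image $Au$ cannot both be concentrated on a small fraction of the sites. We then prove this uncertainty principle for the Green's matrix. The second step needs no diagonal disorder, and it also gives a weaker delocalization bound for the original matrix of Ref. [7].

The first step is a form of resonant delocalization, a mechanism developed for Hermitian operators in Refs. [10,11]. The special role of resonances between complex energies was pointed out in Ref. [12]. Continuity in the spectral parameter is borrowed from proofs of local laws [13]. Other tools are credited where they are used.

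## II. The eigenvector correlator and its largest possible order

Let $A=A^T$ be a complex $N\times N$ matrix and let $D=\mathrm{diag}(d_1,\dots,d_N)$. The $d_i$ are independent, with a density $p$ on $\mathbb C$ such that

$$\kappa^{-1}p_0\le p\le\kappa p_0,\qquad p_0(d)=\frac1{\pi(1+|d|^2)^2}.\tag{1}$$

An example is $\sigma^2/[\pi(\sigma^2+|d|^2)^2]$, of any width $\sigma>0$, with $\kappa=\max(\sigma^2,\sigma^{-2})$. Physically, $d_i$ describes a frequency shift together with gain or loss.

The eigenvalues $\Lambda_n$ of $A+D$ are almost surely simple, since the discriminant is a nonzero polynomial in the $d_i$. Let $R_n$ be right eigenvectors of Euclidean length $|R_n|=1$. The Petermann factor and the inverse participation ratio are

$$K_n=|R_n^TR_n|^{-2},\qquad \mathrm{IPR}_n=\sum_i|R_n(i)|^4 .$$

With $\mathbb E$ the average over $D$, define

$$\mathcal K(z)=\frac\pi N\,\mathbb E\sum_nK_n\,\delta^{(2)}(z-\Lambda_n),\qquad
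\mathcal I(z)=\frac\pi N\,\mathbb E\sum_nK_n\,\mathrm{IPR}_n\,\delta^{(2)}(z-\Lambda_n).$$

Up to its sign, $\mathcal K$ is the correlator $\mathcal C$ of Ref. [7]. The ratio $\mathcal I/\mathcal K$ is the Petermann-weighted mean IPR at $z$.

We use a complex version of spectral averaging [14]. Fix $i$ and all $d_j$ with $j\ne i$. If $z$ is not an eigenvalue of the minor of $A+D$ without site $i$, there is a unique vector $\xi$ with $\xi_i=1$ and $[(A+D-z)\xi]_j=0$ for $j\ne i$. Put $\Sigma(z)=[(A-z)\xi]_i$. The Schur complement formula gives $\Sigma'(z)=-\xi^T\xi$.

At a simple eigenvalue, the adjugate of $A+D-z$ is a nonzero multiple of $R_nR_n^T$. The eigenvalues with $R_n(i)\neq0$ are therefore exactly the solutions of $d_i=-\Sigma(z)$. Changing variables from $d_i$ to $z$, we obtain, for any $h\ge0$ with $h(tu)=|t|^4h(u)$,

$$\mathbb E\sum_{n:\,R_n(i)\ne0}K_n\,h(R_n)\,\delta^{(2)}(z-\Lambda_n)=\mathbb E\,[h(\xi)\,p(-\Sigma)].\tag{2}$$

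Take $h(u)=|u_i|^4$ and sum over $i$. Since $\mathrm{IPR}_n\ge1/N$, both measures have densities, and almost everywhere

$$\mathcal K(z)/N\le\mathcal I(z)\le\kappa .\tag{3}$$

Linear growth is thus the fastest possible. It does not hold for every matrix: if $A$ consists of blocks of size $n$, the same argument gives $\mathcal K\le\kappa n$.

## III. Lower bound for spreading matrices

We write $\overline{x}=N^{-1}\sum_ix_i$ for site averages, $\|u\|_q=(\overline{|u|^q})^{1/q}$, and $\langle u',u\rangle=N^{-1}\sum_iu_i'^*u_i$. For $u\in\mathbb C^N$ and large $Q$, put

$$s_i=\big(|u_i|^2+|(Au)_i|^2\big)^{1/2},\qquad M_Q=\exp[(\ln\ln Q)^2].$$

We call $u$ *$Q$-concentrated* if

$$\|s\|_2=1,\qquad\|s\|_4\le Q,\qquad\|\min(s,M_Q)\|_2\le(\ln Q)^{-1/4}.\tag{4}$$

We call $A$ *$Q$-spreading* if it has no $Q$-concentrated vector. For example, an inequality of Kashin's type [15], $\|s\|_1\ge c\|s\|_2$ for all $u$, implies spreading for all large $Q$.

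**Theorem 1.** Fix $\kappa$, $Z$ and $C_0$. For every sufficiently large $Q$ there are $c>0$ and $N_0$ with the following property. Let $N\ge N_0$, let $A$ be complex symmetric and $Q$-spreading with $\mathrm{Tr}A^\dagger A\le C_0N$, and let $D$ satisfy Eq. (1). Then

$$\mathcal K(z)\ge cN\quad\text{for almost every }|z|\le Z.$$

Moreover, for every $|z|\le Z$, the matrix $X=A+D-z$ satisfies $\mathrm{Tr}(XX^\dagger)^{-1}\ge cN^2$ with probability at least $0.99$.

The proof is in Appendix A, and its idea is the following. We regularize $X^{-1}$ at a scale $\eta$. If the mean intensity of the regularized modes were small, spreading would force a significant share of it onto weakly illuminated sites. But such a site is occasionally resonant. Because $\int d^2d\,|d|^{-2}$ diverges logarithmically, these resonances would carry more intensity than there is in total. Hence the mean intensity is unlikely to pass through a small value until $\eta$ is of order $1/N$.

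## IV. Example: random Green's matrix

Let $x_1,\dots,x_N$ be independent and uniform in the unit ball $V\subset\mathbb R^3$, and let

$$A_{ij}=(1-\delta_{ij})\frac{e^{ik|x_i-x_j|}}{k|x_i-x_j|}.\tag{5}$$

Here $k$ is the quantity $k_0R$ of Ref. [7]. We let $N\to\infty$ at fixed $\gamma=9N/(8k^2)$, which is proportional to the optical thickness.

### A. Uncertainty principle

Close pairs of scatterers radiate weakly and have to be set aside. Let $r_1=M_N/k$, which is $N^{o(1)}$ wavelengths. Let $\mathcal E$ be the set of indices $i$ such that another point lies within $r_1$ of $x_i$. Its expected size is $N^{1/2+o(1)}$.

**Theorem 2.** Fix $\gamma>0$ and $\vartheta\in(0,1)$. There are $Q_1=Q_1(\gamma,\vartheta)$ and $C_\gamma$, depending only on $\gamma$, with the following property. For each $Q\in[Q_1,N]$, with probability $1-O(N^{-1/5})$, we have $|\mathcal E|\le N^{3/4}$, and every $Q$-concentrated vector of the matrix (5) obeys

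$$\|u1_{\mathcal E^c}\|_2\le\vartheta,\qquad\|(Au)1_{\mathcal E^c}\|_2^2\le C_\gamma\|u\|_2+\vartheta .\tag{6}$$

The proof is in Appendices B and C. The difficulty is that sparse sources can emit a coherent beam, which keeps a finite share of the field in a small volume. We deal with beams by pairing the field with a test field that is almost insensitive to them.

### B. Eigenvector correlator

**Theorem 3.** Fix $\gamma$, $\kappa$ and $Z$. Let $A$ be the matrix (5), and let $D$ be independent of $A$ and satisfy Eq. (1). There is $c>0$ such that, with probability tending to one over the positions,

$$cN\le\mathcal K(z)\le\kappa N,\qquad\frac1N\le\frac{\mathcal I(z)}{\mathcal K(z)}\le\frac{\kappa}{cN}\tag{7}$$

for almost every $|z|\le Z$.

*Proof.* Choose $\vartheta$ with $(C_\gamma+2)\vartheta<1$ and fix a large $Q$. A $Q$-concentrated vector would have $\|s1_{\mathcal E}\|_2\le QN^{-1/16}$ by Hölder's inequality. Equation (6) would then give

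$$1=\|s\|_2^2\le\vartheta^2+C_\gamma\vartheta+\vartheta+o(1),$$

which is false for large $N$. So $A$ is $Q$-spreading. The law of large numbers for U-statistics gives $N^{-1}\mathrm{Tr}A^\dagger A\to2\gamma$ in probability. Now apply Theorem 1 and Eq. (3). ∎

Equation (7) is our main result. It is not restricted to the eigenvalue domain found in Ref. [7] for $D=0$. It also holds when the fixed width of the disorder far exceeds the size of that domain.

### C. Anderson localization

By Eq. (7), the modes that dominate the correlator extend over a finite fraction of the cloud, however strong the disorder (1) is. For $D=0$, Theorem 2 gives a weaker statement, which concerns individual modes.

**Corollary.** Fix $\gamma$, $Z$ and $\vartheta>0$. With probability tending to one, every unit eigenvector $R$ of the matrix (5) with $|\Lambda|\le Z$ and $\sum_{i\notin\mathcal E}|R(i)|^2\ge\vartheta$ satisfies

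$$\Big(\sum_i|R(i)|\Big)^2\ge\frac{N}{M_N^2\ln N}=N^{1-o(1)}.$$

*Proof.* Take $Q=N$ and $u=[N/(1+|\Lambda|^2)]^{1/2}R$, so that $s_i=\sqrt N|R(i)|$. The first two conditions in Eq. (4) hold automatically. Theorem 2, used with a parameter smaller than $[\vartheta/(1+Z^2)]^{1/2}$, shows that the third fails. Hence $M_N\|s\|_1\ge\|\min(s,M_N)\|_2^2\ge(\ln N)^{-1/2}$. ∎

Every such mode therefore has at least a tail that reaches $N^{1-o(1)}$ scatterers. This statement does not bound its IPR.

## V. Conclusion

We have proved that the eigenvector correlator of the random Green's matrix, at fixed optical thickness and with the disorder (1), has the order $N$ assumed in Ref. [7]. No complex symmetric matrix with the same disorder exceeds this order. Only $5N$ real random variables are involved, and no Gaussian replacement is made.

We have not identified the constant, and Eq. (7) concerns averages rather than individual Petermann factors. The lower bound on $\mathcal K$ uses the tails of the disorder. It does not cover Gaussian disorder, the case $D=0$, or the limit of fixed density.

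## Appendix A: Proof of the lower bound for spreading matrices

Here the constants $c,C$ depend only on $\kappa,Z,C_0$, while $C_Q$ may also depend on $Q$. We put $M=M_Q$ and fix $|z|\le Z$. The symbol $\mathbb E_i$ denotes the average over $d_i$, and $\mathbb E_i^0$ the same average with $p_0$ in place of $p$. On nonnegative functions the two agree within a factor $\kappa$.

**1. One site.** For $\eta>0$ let

$$W=\eta(X^\dagger X+\eta^2)^{-1},\qquad v_i=W_{ii},\qquad y_i=(1+|d_i|^2)v_i .$$

Consider the inverse of $\begin{pmatrix}-i\eta&X\\X^\dagger&-i\eta\end{pmatrix}$. Since $X=X^T$, its diagonal blocks are $iW^T$ and $iW$. Its $2\times2$ block at site $i$ therefore has the form $\begin{pmatrix}iv_i&g_i\\g_i^*&iv_i\end{pmatrix}$. The Schur complement formula for this block gives

$$v_i=\frac{a_i}{a_i^2+|d_i+b_i|^2},$$

where $a_i>0$ and $b_i\in\mathbb C$ do not depend on $d_i$.

Thus $1/y_i$ is a positive Hermitian form of determinant one, evaluated at the unit vector proportional to $(1,d_i)$. Under $p_0$ this vector is uniformly distributed up to a phase. So $1/y_i$ is uniform on an interval $[e^{-\varrho},e^{\varrho}]$, and

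$$\mathbb E_i^0y_i=\frac{\varrho}{\sinh\varrho},\qquad\mathbb E_i^0y_i^2=1,\qquad\mathbb E_i^0(y_i-\tilde y_i)\le Q^{-2},\tag{A1}$$

where $\tilde y_i=y_i1(|d_i|\le Q^2)$. The last bound is the Cauchy–Schwarz inequality.

Put $T=M^2/Q$. We claim that

$$\mathbb E_i^0\min(y_i,T)\le C\ln M\Big(\frac1{MQ}+\frac{\mathbb E_i^0y_i}{\ln Q}\Big).\tag{A2}$$

The left side is at most $T$, and also at most $[1+\ln_+(Te^\varrho)]/(2\sinh\varrho)$. There are three cases.

- If $e^\varrho\le T^{-1/2}$, then $T\le T^{1/2}e^{-\varrho}\le T^{1/2}\,\mathbb E_i^0y_i$.
- If $T^{-1/2}<e^\varrho\le MQ$, the second bound is at most $(1+3\ln M)\,\mathbb E_i^0y_i/(2\varrho)$, and $2\varrho\ge\frac12\ln Q$.
- If $e^\varrho>MQ$, the second bound is at most $C\ln M/(MQ)$.

This proves Eq. (A2).

**2. The mean intensity.** Let $Y(\eta)=\overline{\tilde y}$. Changing one $d_i$ changes $W$ by a matrix of rank at most two and norm at most $1/\eta$. It also changes one of the weights $(1+|d_j|^2)1(|d_j|\le Q^2)$, all of which are at most $2Q^4$. Hence

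$$|\Delta Y|\le\frac{6Q^4}{N\eta}.\tag{A3}$$

The spectral theorem gives $|\eta\,\partial_\eta Y|\le Y$.

Let $\eta_0=Q^{-1}(\ln Q)^{-3/4}$. At least half of the sites have $|Ae_i|^2\le2C_0$. At these sites, Jensen's inequality $v_i\ge\eta/(|Xe_i|^2+\eta^2)$ gives $y_i(\eta_0)\ge c\eta_0$ for every value of $d_i$. Thus $e^{-\varrho}\ge c\eta_0$. By Eq. (A1), for large $Q$,

$$\mathbb EY(\eta_0)\ge c\eta_0\ln(1/\eta_0)-CQ^{-2}\ge5/Q.$$

Equation (A3) and the Efron–Stein inequality now give

$$\mathbb P[Y(\eta_0)<4/Q]\le C_Q/N.\tag{A4}$$

**3. Use of spreading.** Define

$$F_i=Q(y_i-\tilde y_i)+Q^{-1}y_i^2+C_1Q(\ln Q)^{1/2}\min(y_i,T).$$

We claim that, for a suitable $C_1$ independent of $Q$,

$$\overline F\ge1\quad\text{whenever }\eta\le\eta_0\text{ and }1/Q\le Y\le4/Q.\tag{A5}$$

We may assume that the first two terms have averages below one. Then $1/Q\le\overline y\le5/Q$ and $\overline{y^2}\le Q$.

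Let $u$ be an auxiliary complex Gaussian vector with covariance $W$, and let $q_i$ be the mean of $s_i^2$. We have $(Au)_i=(Xu)_i-(d_i-z)u_i$ and $XWX^\dagger\le\eta$. Therefore

$$q_i\le C(y_i+\eta),\qquad y_i\le C(q_i+\eta).$$

It follows that $c/Q\le\overline q\le C/Q$ and $\overline{q^2}\le CQ$.

By the Paley–Zygmund inequality, $\|s\|_2^2\ge\overline q/2$ with probability at least $1/8$. By the inequalities of Markov and Jensen, some such realization of $u$ also satisfies

$$\|s\|_2^2\le C/Q,\qquad\|s\|_4^4\le CQ,\qquad\overline{\min(s^2,T)}\le C\big[\,\overline{\min(y,T)}+\eta\,\big].$$

For this realization, $\|s\|_4^4/\|s\|_2^4\le CQ^3\le Q^4$. Since $u/\|s\|_2$ is not $Q$-concentrated,

$$\overline{\min(s^2,T)}\ge cQ^{-1}(\ln Q)^{-1/2}.$$

The right side is much larger than $\eta_0$, and Eq. (A5) follows.

**4. The intensity does not become small.** Let $H_i=F_i-(1+Q\tilde y_i)/10$. Equations (A1) and (A2) give

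$$\mathbb E_iF_i\le\varepsilon_Q\,\mathbb E_i(1+Q\tilde y_i),$$

where $\varepsilon_Q\to0$ as $Q\to\infty$, because $\ln M=o((\ln Q)^{1/2})$. We fix $Q$ so large that $\mathbb E_iH_i\le0$. We also have $\mathbb E_i|H_i|\le C_Q$. On the other hand, $\overline H\ge1/2$ under the conditions of Eq. (A5).

Let $0\le\phi\le1$ be a Lipschitz function that equals one on $[2/Q,3/Q]$ and vanishes outside $[1/Q,4/Q]$. Let $Y^{(i)}$ be the value of $Y$ at $d_i=0$. For $\eta\le\eta_0$, Eq. (A3) yields

$$\tfrac12\mathbb E\phi(Y)\le\frac1N\sum_i\mathbb E\,\phi(Y)H_i\le\frac1N\sum_i\mathbb E\,[\phi(Y)-\phi(Y^{(i)})]H_i\le\frac{C_Q}{N\eta}.$$

Consequently $\int_{L/N}^{\eta_0}\phi(Y)\,d\eta/\eta$ has mean at most $C_Q/L$. If $Y(\eta_0)\ge4/Q$ and $Y(L/N)\le1/Q$, this integral is at least $\ln(3/2)$, because $|\eta\,\partial_\eta Y|\le Y$. Using Eq. (A4), we find for a large fixed $L$ and all large $N$

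$$\mathbb P[Y(L/N)\ge1/Q]\ge0.99.\tag{A6}$$

Set $\eta=L/N$. Since

$$|X^{-1}e_i|^2\ge v_i/\eta\ge\frac{N\tilde y_i}{2Q^4L},\tag{A7}$$

summation over $i$ proves the second assertion of Theorem 1.

**5. Return to the eigenvectors.** Choose $i$ uniformly at random. By Eqs. (A1) and (A6), $\tilde y_i$ has mean at least $1/(2Q)$ and second moment at most $\kappa$. The Paley–Zygmund inequality and Eq. (A7) give a number $\alpha>0$, independent of $N$, $A$ and $z$, such that

$$\mathbb P\big[|X^{-1}e_i|^2\ge\alpha N\big]\ge2\alpha.$$

In the notation of Sec. II, $X^{-1}e_i=\xi/(d_i+\Sigma)$. Under $p_0$, the quantity $|d_i+\Sigma|^2/[(1+|d_i|^2)(1+|\Sigma|^2)]$ is uniform on $[0,1]$. Under $p$, it is therefore below $\alpha/\kappa$ with probability at most $\alpha$. Hence

$$|\xi|^2/(1+|\Sigma|^2)\ge\alpha^2N/\kappa$$

with probability at least $\alpha$. Equation (2) with $h(u)=|u|^4$, averaged over $i$, gives

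$$\mathcal K(z)\ge\frac1{\kappa N}\,\mathbb E\frac{|\xi|^4}{(1+|\Sigma|^2)^2}\ge\frac{\alpha^5}{\kappa^3}N.\qquad∎$$

## Appendix B: From integral operators to Euclidean random matrices

In Appendices B and C, $Q\le N$ is large and $M=M_Q$. The letter $C$ denotes absolute constants. The symbol $o(1)$ refers to $Q\to\infty$, uniformly in $N\ge Q$. Note that $M$ dominates every power of $\ln Q$, while $\ln Q$ dominates every power of $\ln M$.

Let $\mathcal B(P)=\{u:\|u\|_2\le1,\ \|u\|_4\le P\}$. Let $\mathcal S$ be the set of vectors in $\mathcal B(Q^2)$ with at most $N/M^2$ nonzero entries. These satisfy $\|u\|_1\le1/M$. Let $m$ be the uniform probability measure on $V$.

The first lemma adapts Maurey's empirical method, as used for restricted isometries in Refs. [16,17]. We replace nets by relative entropy, as in Ref. [18]. This avoids factors of $\ln N$.

**Lemma 1.** Let $\nu$ be $m$ or the uniform measure on a finite set. Let $\varphi,\varphi_1,\dots,\varphi_n$, with $n\le N$, be independent, identically distributed random functions in $L^2(\nu)$, and write $\hat h(\varphi)=\sqrt N\int h\varphi\,d\nu$. Let $3\le P\le N^2$ and $0<\epsilon\le P$. Assume one of the following:

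- (a) $|\varphi|\le\epsilon/\beta$ and $\mathcal H=\{h:\|h\|_2\le1,\ \|h\|_1\le\beta\}$, where $1/P\le\beta\le1$;
- (b) $\|\varphi\|_2\le\epsilon$ and $\mathcal H=\{h:\|h\|_2\le1\}$.

With probability at least $1-N^{-10}$, the following holds for all $h\in\mathcal H$, all $u\in\mathcal B(P)$ and all $\lambda_0\in\{1,2,4,\dots\}$. If

$$t^2:=\mathbb E\big[|\hat h(\varphi)|^21(|\hat h(\varphi)|>\lambda_0)\big]\le P^2,$$

then

$$\Big|\frac1N\sum_{j\le n}u_j\hat h(\varphi_j)\Big|\le3\lambda_0\|u\|_1+Ct+C(\epsilon+P^{-1})\ln^2P.\tag{B1}$$

*Proof.* Put $\epsilon_1=\epsilon+1/P$ and $n_h(\lambda)=N^{-1}\#\{j:|\hat h(\varphi_j)|>3\lambda\}$. We first show that, for all $h\in\mathcal H$ and $\lambda=1,2,4,\dots$,

$$n_h(\lambda)\le C\,\mathbb P[|\hat h(\varphi)|>\lambda]+C\epsilon_1^2\lambda^{-2}\ln^2(P\lambda).\tag{B2}$$

Since $|\hat h|\le\epsilon\sqrt N$, only the levels $\lambda\le\epsilon\sqrt N$ matter. Fix one. We construct a function $\zeta_\omega(\varphi)$ of an auxiliary variable $\omega$, a reference law $\mu$ for $\omega$, and laws $\mu_h$, such that for every value of $\varphi$

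$$\mu_h\big[|\zeta_\omega(\varphi)-\hat h(\varphi)|>\lambda\big]\le(P\lambda)^{-2},\qquad\mathrm{Ent}(\mu_h|\mu)\le CN\epsilon^2\lambda^{-2}\ln^2(P\lambda).\tag{B3}$$

In case (a), write $h=\sum_\theta\theta h_\theta$, with $\theta\in\{\pm1,\pm i\}$ and $h_\theta\ge0$, using the positive and negative parts of $\mathrm{Re}\,h$ and $\mathrm{Im}\,h$. Add a common constant to the four functions so that their total integral is $2\beta$. Then $h_\theta(x)/(2\beta)$ defines a law for the pair $(x,\theta)$. By Jensen's inequality, its entropy relative to the uniform law is at most $\ln(16/\beta^2)\le C\ln P$.

Let $\omega$ consist of $q$ independent pairs, drawn from this law under $\mu_h$ and uniformly under $\mu$. Set

$$\zeta_\omega(\varphi)=2\beta\sqrt N\,q^{-1}\sum_{l\le q}\theta_l\varphi(x_l).$$

Hoeffding's inequality gives Eq. (B3) with $q=\lceil CN\epsilon^2\lambda^{-2}\ln(P\lambda)\rceil$.

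In case (b), let $\mu$ be the law of complex white noise on $L^2(\nu)$ with variance $\lambda^2/[2N\epsilon^2\ln(P\lambda)]$. Let $\mu_h$ be its translate by $h$, and let $\zeta_\omega(\varphi)=\sqrt N\int\omega\varphi\,d\nu$. The Gaussian tail and the Cameron–Martin formula give Eq. (B3).

Now let $I_\omega(\varphi)=1(|\zeta_\omega(\varphi)|>2\lambda)$ and

$$\Phi(\omega)=\sum_jI_\omega(\varphi_j)-2N\,\mathbb EI_\omega(\varphi).$$

For each $\omega$ we have $\mathbb Ee^{\Phi}\le1$. So $\int e^\Phi d\mu\le N^{11}$ with probability at least $1-N^{-11}$. On this event, the Gibbs variational inequality gives, simultaneously for all $h$,

$$\int\Phi\,d\mu_h\le\mathrm{Ent}(\mu_h|\mu)+11\ln N.$$

By Eq. (B3), the left side is at least

$$\tfrac12Nn_h(\lambda)-2N\,\mathbb P[|\hat h|>\lambda]-2N(P\lambda)^{-2}.$$

It remains to absorb $\ln N$. If $(P\lambda)^2\le\sqrt N$, then $N^{-1}\ln N\le C(P\lambda)^{-2}$. Otherwise $N^{-1}\ln N\le4\epsilon^2\lambda^{-2}\ln(P\lambda)$. A union bound over the levels proves Eq. (B2).

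Finally, we split the sum in Eq. (B1) according to the size of $|\hat h(\varphi_j)|$. Values up to $3\lambda_0$ give the first term. By the Cauchy–Schwarz inequality, the levels $\lambda_0\le\lambda\le P^4$ give at most

$$6\Big[\sum_\lambda\lambda^2n_h(\lambda)\Big]^{1/2}\le Ct+C\epsilon_1\ln^{3/2}P.$$

By Hölder's inequality, the higher levels give at most

$$6P\sum_\lambda\lambda\,n_h(\lambda)^{3/4}\le CP^{-1}(t+\epsilon_1\ln P)^{3/2}\le C(t+\epsilon_1\ln P).\qquad∎$$

Fix a smooth function $0\le\chi\le1$ on $\mathbb R^3$, equal to one for $|x|\le1/2$ and to zero for $|x|\ge1$. Put $\chi_r(x,y)=\chi((x-y)/r)$. For a kernel $f$ on $V\times V$, let $\hat T_f$ be the operator on $L^2(m)$ with kernel $\sqrt Nf$. Define a field and a matrix with zero diagonal by

$$\psi^f_u(x)=N^{-1/2}\sum_jf(x,x_j)u_j,\qquad B^f_{ij}=N^{-1/2}[f(1-\chi_{r_1})](x_i,x_j).$$

**Lemma 2.** Suppose that $|f(x,y)|\le G/|x-y|$ and $\|\hat T_f\|\le\tau$, with $G$ and $\tau$ independent of $N$. With probability $1-O(N^{-2})$:

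1. $\|\psi_u^f1_S\|_2\le C\tau+o(1)$ for all $u\in\mathcal S$ and all sets with $m(S)\le M^{-1/2}$.
2. $|\langle u',B^fu\rangle|\le C\tau+o(1)$ for all $u,u'\in\mathcal S$.
3. $|\langle u',B^fu\rangle|\le C(1+\tau+\sup_{v\in\mathcal S}\|\psi^f_v\|_2)$ for all $u\in\mathcal S$ and $u'\in\mathcal B(Q^2)$.
4. $|\langle u',B^fu\rangle|\le\ln^3M$ for all $u,u'\in\mathcal B(M^2)$.

*Proof.* Writing $\chi$ as a Fourier integral shows that $\|\hat T_{f\chi_r}\|\le C\tau$ for every $r$. Let $r_0=M^{-1/8}$. We call $f(1-\chi_{r_0})$ the far kernel; it is bounded by $2GM^{1/8}$. We call $f\chi_{r_0}$ and $f(\chi_{r_0}-\chi_{r_1})$ the near kernels.

*Columns.* For a kernel $g$ obtained from $f$ by these cutoffs, apply Lemma 1 with $\nu=m$, $\varphi_j=g(\cdot,x_j)$ and $\lambda_0=1$. The left side of Eq. (B1) is $|\int h\psi_u^g\,dm|$, and $t\le C\tau$. Taking $P=Q^2$, we get three bounds for $u\in\mathcal S$.

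- For a near kernel, case (b) with $\epsilon=CGr_0^{1/2}$ gives $\|\psi^g_u\|_2\le C\tau+o(1)$.
- For the far kernel, case (a) with $\beta=M^{-1/4}$ gives $\|\psi^g_u1_S\|_2\le C\tau+o(1)$ whenever $m(S)\le M^{-1/2}$.
- For the far kernel, case (b) with $\epsilon=CG$ gives $\|\psi^g_u\|_2\le\ln^3Q$.

The first two bounds prove assertion 1. In addition, case (b) with $P=M^2$ gives $\|\psi_u^g\|_2=O(\ln^2M)$ for $g=f(1-\chi_{r_1})$ and $u\in\mathcal B(M^2)$.

*Rows.* We use decoupling [19]. If $J$ is a uniformly random set of indices and $g=f(1-\chi_{r_1})$, then

$$\langle u',B^fu\rangle=4\,\mathbb E_J\,\frac1N\sum_{i\notin J}u_i'^*\,\psi^g_{u1_J}(x_i).\tag{B4}$$

Fix $J$ and condition on the points $x_j$ with $j\in J$. By Chernoff's bound on a grid, except with probability $N^{-10}$, every ball of radius $r\ge1/N$ contains at most $C(Nr^3+\ln N)$ of these points. Summing over dyadic shells gives, for all $x$ and $r$,

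$$\frac1N\sum_{j\in J}\frac{1(r_1/2\le|x-x_j|\le r)}{|x-x_j|^2}\le Cr+\frac{C\ln N}{Nr_1^2}\le Cr+\frac1M.\tag{B5}$$

Apply Lemma 1 with $\nu$ uniform on $\{1,\dots,N\}$, $h=u1_J$, and $\varphi_i(j)=g(x_i,x_j)1_J(j)$ for $i\notin J$. Then $\hat h(\varphi_i)=\psi^g_{u1_J}(x_i)$.

For assertions 2 and 3, take $P=Q^2$ and split $g$ into its far and near parts. Use case (a) with $\beta=1/M$ for the far part, and case (b) with Eq. (B5) for the near part. The last term of Eq. (B1) is $o(1)$ in both cases. For the near part, the column bounds give $t\le C\tau+o(1)$.

For assertion 2, choose $\lambda_0\in[M^{1/2},2M^{1/2}]$. Then $\lambda_0\|u'\|_1=o(1)$. The far field exceeds $\lambda_0$ on a set of measure at most $M^{-1}\ln^6Q\le M^{-1/2}$, so $t\le C\tau+o(1)$ for the far part as well.

For assertion 3, choose $\lambda_0=1$ and write the far field as $\psi^f-\psi^{f\chi_{r_0}}$.

For assertion 4, apply case (b) to all of $g$, with $P=M^2$, $\lambda_0=1$ and $\epsilon=CG$. The result is $O(\ln^2M)$.

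For each $J$, these bounds fail with probability $O(N^{-10})$. By Markov's inequality, with probability $1-O(N^{-7})$ they hold for all but a fraction $N^{-3}$ of the sets $J$. The entries of $B^f$ are bounded, so the remaining sets contribute $O(N^{-2})$ to Eq. (B4). ∎

## Appendix C: Proof of the uncertainty principle for the Green's matrix

Constants $C_\gamma$ depend only on $\gamma$. We have $Nr_1^3=N^{-1/2+o(1)}$. By Markov's inequality, with probability $1-O(N^{-1/5})$, we have $|\mathcal E|\le N^{3/4}$ and no point has three others within distance $r_1$. We work on this event, and on the events of Lemma 2 for the finitely many kernels below.

**1. The test kernel.** With $r=|x-y|$ and a large constant $\ell$, let

$$f_0=\frac{e^{ikr}}r,\qquad f_1=w(r)\frac{\cos kr}r,\qquad w(r)=\frac{1(e^{-\ell}\le r\le1)}{\ell r}.$$

Note that $\int w\,dr=1$, and that

$$(Au)_i=\sqrt{8\gamma/9}\,(B^{f_0}u)_i\quad\text{for }i\notin\mathcal E.\tag{C1}$$

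The Fourier transform of $f_01(r\le2)$ at wave number $q$ is $4\pi\int_0^2e^{ikr}q^{-1}\sin(qr)\,dr$. An integration by parts bounds it by $C/k$. The Fourier transform of $f_1$ is

$$\frac{4\pi}\ell\int_{e^{-\ell}}^1\cos(kr)\frac{\sin qr}{qr}\,dr .$$

Its modulus is at most $C/(k\ell)$. For $q\ge k/2$ this follows from the boundedness of the sine integral. For $q<k/2$ it follows by writing $\sin(qr)/(qr)=\int_0^1\cos(tqr)\,dt$. Therefore

$$\|\hat T_{f_0}\|\le C_\gamma,\qquad\|\hat T_{f_1}\|\le C_\gamma/\ell.\tag{C2}$$

**2. Overlaps.** For $a,b\in\{0,1\}$ let

$$\Gamma_{ab}(y,y')=\int f_a(x,y)^*f_b(x,y')\,dm(x).$$

Use as coordinates $r=|x-y|$, $r'=|x-y'|$ and the azimuth $\theta$ about the line through $y$ and $y'$. Then $d^3x=rr'\,dr\,dr'\,d\theta/|y-y'|$. At fixed $r'$ and $\theta$, the point $x$ moves on a half circle, so $x\in V$ for at most two intervals of $r$. Since $w$ has bounded variation, integration in $r$ gives

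$$|\Gamma_{ab}(y,y')|\le\frac{C_\ell}{k|y-y'|}.$$

Lemma 2 therefore applies to the kernel $\sqrt N\,\Gamma_{ab}$, whose operator is $\hat T_{f_a}^\dagger\hat T_{f_b}$. The Cauchy–Schwarz inequality also gives $|\Gamma_{00}|\le C$ and $|\Gamma_{11}|\le C_\ell$.

At least a quarter of any sphere of radius $r\le1$ centered in $V$ lies in $V$. Hence, for large $k$,

$$\mathrm{Re}\,\Gamma_{10}(y,y)\ge\frac34\int w(r)\cos^2(kr)\,dr\ge\frac13 .$$

Thus the overlap of $f_1$ with $f_0$ stays bounded below, although $\hat T_{f_1}$ is small.

For any $u$ and $u'$,

$$\int(\psi^{f_a}_{u'})^*\psi^{f_b}_u\,dm=\langle u',B^{\sqrt N\Gamma_{ab}}u\rangle+\frac1N\sum_{i,j}u_i'^*u_j\,(\Gamma_{ab}\chi_{r_1})(x_i,x_j).$$

Each row of the last sum has at most three nonzero terms. If $i\notin\mathcal E$, only the diagonal term remains.

Let $u\in\mathcal S$, $\psi=\psi^{f_0}_u$ and $\psi'=\psi^{f_1}_{u1_{\mathcal E^c}}$. Assertion 2 of Lemma 2 and Eq. (C2) give

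$$\|\psi\|_2\le C_\gamma,\qquad\|\psi'\|_2\le C_{\gamma,\ell},\qquad\mathrm{Re}\int\psi'^*\psi\,dm\ge\tfrac13\|u1_{\mathcal E^c}\|_2^2-\frac{C_\gamma}\ell-o(1).\tag{C3}$$

**3. Sparse sources produce a diffuse field.** We claim that there is $c_1=c_1(\gamma,\vartheta)>0$ such that

$$u\in\mathcal S,\ \ \|u1_{\mathcal E^c}\|_2\ge\vartheta/2\quad\Longrightarrow\quad\big\|\min(|B^{f_0}u|,M)\,1_{\mathcal E^c}\big\|_2\ge c_1.\tag{C4}$$

The set $S=\{|\psi|>M^{1/3}\}$ has measure at most $M^{-1/2}$. By assertion 1 of Lemma 2, $\|\psi'1_S\|_2\le C_\gamma/\ell+o(1)$. So $S$ contributes at most $C_\gamma/\ell+o(1)$ to the integral in Eq. (C3).

Fix $\ell$ so large that the complement of $S$ contributes at least $\vartheta^2/20$. The Cauchy–Schwarz inequality gives $\|\psi1_{S^c}\|_2^2\ge4c_2$, with $c_2=c_2(\gamma,\vartheta)>0$. After multiplying $u$ by one of $\pm1,\pm i$, we have

$$\int\min\big((\mathrm{Re}\,\psi)_+,M^{1/3}\big)^2dm\ge c_2.\tag{C5}$$

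We pass from the integral to the points by the Vapnik–Chervonenkis inequality [20]. For a class of sets of VC dimension at most $d$ and $n\ge d$ independent samples, all empirical frequencies are within $\Delta$ of the true probabilities, except with probability $C(en/d)^de^{-n\Delta^2/C}$.

Fix a set $I$ of $\lfloor N/M^2\rfloor$ indices and condition on its points. The sets $\{x:\mathrm{Re}\,\psi_u^{f_0}(x)>t\}$, with $u$ supported on $I$ and $t$ real, are positivity sets of a real vector space of dimension at most $2|I|+1$. This bounds their VC dimension. We apply the inequality to the points outside $I$, with $\Delta=M^{-9/10}$. After a union bound over $I$, the failure probability is at most

$$\exp\big(CNM^{-2}\ln M-NM^{-9/5}/C\big),$$

which is negligible.

Integrating over $t$, we can replace the integral in Eq. (C5) by $N^{-1}\sum_{i\notin I}$ with an error $O(M^{2/3}\Delta)=o(1)$. Omitting the indices in $\mathcal E$ costs at most $M^{2/3}N^{-1/4}=o(1)$. At the remaining points, $\psi(x_i)=(B^{f_0}u)_i$. This proves Eq. (C4).

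**4. End of the proof.** Let $u$ be $Q$-concentrated. Put $\delta=(\ln Q)^{-1/4}$, $I=\{i:s_i>M\}$ and $u^\circ=u1_{I^c}$. Then $u1_I\in\mathcal S$, $\|s1_{I^c}\|_2\le\delta$ and $u^\circ/\delta\in\mathcal B(M^2)$.

We first show that the field of $u^\circ$ is negligible. Let $b=\|\min(|B^{f_0}u^\circ|,M)\|_2$, and suppose that $b\ge1/M$. Let $u'$ have the phases of $B^{f_0}u^\circ$ and the moduli $b^{-1}\min(|B^{f_0}u^\circ|,M)$. Then $u'\in\mathcal B(M^2)$, and assertion 4 of Lemma 2 gives

$$b\le\langle u',B^{f_0}u^\circ\rangle\le\delta\ln^3M.$$

So $b=o(1)$ in all cases. By Eqs. (4) and (C1),

$$\big\|\min(|B^{f_0}(u1_I)|,M)\,1_{\mathcal E^c}\big\|_2\le C_\gamma\delta+b=o(1).$$

Equation (C4) now forces $\|u1_{I\setminus\mathcal E}\|_2<\vartheta/2$. Since $\|u^\circ\|_2\le\delta$, the first inequality of Eq. (6) follows.

For the second inequality, let $v=(Au)1_{I\setminus\mathcal E}\in\mathcal S$. By Eq. (C1),

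$$\|v\|_2^2=\sqrt{8\gamma/9}\,\langle v,B^{f_0}u\rangle.$$

The matrix $B^{f_0}$ is symmetric, and $u/\max(\|u\|_2,1/Q)\in\mathcal B(Q^2)$. Assertion 3 of Lemma 2 and the first bound of Eq. (C3) give

$$\|v\|_2^2\le C_\gamma\max(\|u\|_2,1/Q).$$

The sites outside $I$ add at most $\delta^2$. For large $Q$ this proves the second inequality of Eq. (6), and with it Theorem 2. ∎
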